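# A Quadratic Improvement for the Minimal Fourier Degree of Symmetric Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every non-linear symmetric function $f:\{0,1\}^k\to\{0,1\}$ has $\hat f(S)\neq0$ for some nonempty set $S$ of size at most $k^{0.2625+o(1)}$. In general the exponent is $\theta/2$, provided that intervals $(x,x+x^\theta]$ contain roughly the expected number of primes. The Riemann hypothesis therefore gives $k^{1/4+o(1)}$. Moreover, at least $2^{\sqrt{\log k}}$ different levels in this range are nonzero. It follows that symmetric $k$-juntas on $n$ variables can be learned in time $n^{k^{0.2625+o(1)}}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$.

This halves the exponent in the bound $O(k^{0.525})$ of Shpilka and Tal [ST14]. It also improves on the bound $\tilde O(k^{1/3})$ that Sun and Wang [SW26] recently proved for balanced functions.

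## 1 Introduction

The low-degree Fourier coefficients of a Boolean function record what a few input bits reveal about its value. For a symmetric function, $\hat f(S)$ depends only on $|S|$, so each *level* $j=|S|$ is either entirely zero or entirely nonzero. The constants, parity and its negation, which we call *linear*, have no nonzero level strictly between $0$ and $k$. We ask how large the first positive nonzero level can be for any other symmetric function.

The question comes from work of Mossel, O'Donnell and Servedio [MOS04], who conjectured that the answer is $O(1)$. For balanced functions it is equivalent to the problem of von zur Gathen and Roche [GR97] on the degree of polynomials with two values.

**Learning juntas.** A $k$-junta is a function of $n$ bits that depends on only $k$ of them. A learner who sees uniformly random labelled examples can locate relevant variables by searching for a nonzero Fourier coefficient. Searching up to level $t$ takes about $n^t$ steps, so our question governs the exponent in the running time for symmetric juntas.

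### 1.1 Our results

Call $\theta\in(0,1)$ *admissible* if, for all large $x$, the interval $(x,x+x^\theta]$ contains at least $x^\theta/\log^3x$ primes. Baker, Harman and Pintz [BHP01] proved that there are $\Omega(x^\theta/\log x)$ such primes when $\theta=0.525$, so this value is admissible.

**Theorem 1.1.** *Let $\theta$ be admissible, let $\epsilon>0$, and let $k$ be large enough in terms of $\theta$ and $\epsilon$. Every non-linear symmetric $f:\{0,1\}^k\to\{0,1\}$ has at least $2^{\sqrt{\log k}}$ nonzero levels $j$ with $1\le j\le k^{\theta/2+\epsilon}$. In particular, $\hat f(S)\ne0$ for some nonempty $S$ with $|S|\le k^{0.2625+o(1)}$.*

**Theorem 1.2.** *Symmetric $k$-juntas on $n$ bits can be learned exactly from uniform examples, with failure probability $\delta$, in time $n^{k^{0.2625+o(1)}}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$.*

Better information about primes improves both theorems. The table lists the resulting exponent of $k$, up to $o(1)$.

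| Input on primes | Shpilka–Tal | Theorem 1.1 |
|---|---|---|
| Baker–Harman–Pintz [BHP01] | 0.525 | 0.2625 |
| Li's preprint [Li25] | 0.52 | 0.26 |
| Riemann hypothesis | 1/2 | 1/4 |
| Cramér's conjecture | 1/2 | 0 |

A proof of the Riemann hypothesis, formalized in Lean, was announced by Alpöge in November 2026 (see the account in [Guo26]). We have not examined it, and our theorems do not depend on it.

### 1.2 Proof technique

If almost all of the first $t$ levels of $f$ vanish, we obtain a small integer solution $v$ of the equations
$$\sum_x\binom kx v(x)\,x^j=0\qquad(0\le j<t).$$
The classical approach reduces these equations modulo a prime within distance $t$ of $k$. We are able to use primes at distance nearly $t^2$. The reason is that the sequences $x^jv(x+b)$, with $j$ and $b$ well below $t$, solve a slightly smaller system of the same kind. By combining them we can prescribe a long run of zeros.

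Suppose that a solution, read from the two ends inwards, begins with a short nonzero part followed by a much longer run of zeros. The contribution of the short part to each equation is then divisible by so many primes that it must vanish. Thus the short part is a solution by itself. We repeat this step on smaller scales, using large prime factors of consecutive integers in place of primes close to $k$. Eventually we reach a solution with fewer nonzero entries than there are equations, which is impossible.

The main difficulty is to keep the combinations nonzero. For this we maintain a linearly independent family of solutions that is almost as large as its support.

### 1.3 Related work

Mossel et al. [MOS04] proved a bound of about $2k/3$, and Kolountzakis et al. [KLM⁺09] lowered it to $O(k/\log k)$. Shpilka and Tal [ST14] obtained $O(\Gamma(k)+\sqrt k)$, where $\Gamma(k)$ is the largest prime gap up to $k$. Fixing variables and reducing modulo primes are ideas that we take from [GR97, KLM⁺09, ST14].

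Sun and Wang [SW26] proved that nonconstant symmetric functions have degree $k-O(k^{1/3}\log^{2/3}k)$. This bounds the minimal Fourier degree of balanced functions, but, as they point out, the deduction fails for unbalanced ones. Their proof avoids prime gaps and extracts a linear recurrence from Hankel determinants. Section 5 shares with it the use of recurrences and of small integer annihilators found by pigeonhole.

Several other ingredients have classical sources. Pairing Siegel's lemma with a Wronskian-type zero estimate is standard in transcendence theory. Splitting an equation at a long gap resembles Lenstra's argument for lacunary polynomials [Len99]. The polynomials in Lemma 4.2 are built as in [DGJ⁺10], and finding large prime factors through exponential sums goes back to Ramachandra and Jutila [Jut74].

### 1.4 Organization

Section 2 collects tools, and Section 3 derives Theorem 1.2. Section 4 proves Theorem 1.1, apart from the construction of the first family of solutions, which occupies Section 5. A lemma on prime factors is proved in Appendix A.

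## 2 Preliminaries

Logarithms are binary. A vector is *bounded by $H$* if all its entries have absolute value at most $H$. The *rank on $Y$* of a set of vectors is the rank of their restrictions to $Y$. We write $(Tu)(x)=u(x+1)$.

**Lemma 2.1** (Siegel; see [BG06, §2.9]). *Consider a homogeneous linear system of rank at most $M$ in $2M$ unknowns, with integer coefficients bounded by $H\ge1$. It has a nonzero integer solution bounded by $2MH$.*

We also need many independent small solutions.

**Lemma 2.2.** *Let $\mathcal L\subseteq\mathbb Z^X$ be generated by $m\ge1$ independent vectors bounded by $H\ge\max(2,|X|)$, and let $X_1,\dots,X_r$ partition $X$. Let $\mathcal L_i$ consist of the restrictions to $X_i$ of those vectors of $\mathcal L$ that vanish on $X_1,\dots,X_{i-1}$. Write $m_i$ for its rank, and call $i$ good if $\mathcal L_i$ contains at least $m_i/2$ independent vectors bounded by $H^{33}$.*

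1. *We have $\sum_i m_i=m$, and the indices that are not good contribute at most $m/8$ to this sum.*
2. *If $\mathcal L$ has rank at most $2m/3$ on a set $Y$, then it contains at least $m/6$ independent vectors that vanish on $Y$ and are bounded by $H^{33}$.*

*Proof.* Choose a basis of $\mathcal L$ that is block triangular for the partition. This shows that $\sum m_i=m$ and $\prod_i\det\mathcal L_i\le\det\mathcal L\le H^{2m}$. Integer lattices have determinant at least $1$, so the indices with $\det\mathcal L_i>H^{16m_i}$ contribute at most $m/8$.

For any other index with $m_i>0$, Minkowski's second theorem bounds the product of the successive minima by $m_i^{m_i/2}H^{16m_i}$. Each minimum is at least $1$, so the $\lceil m_i/2\rceil$-th is at most $H^{33}$. This proves the first part. For the second, use the partition $Y,\,X\setminus Y$. Then $m_2\ge m/3$, so the index $2$ is good. □

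The following lemma is proved in Appendix A.

**Lemma 2.3.** *For every $\kappa\in(0,1/2)$ there is $\eta>0$ such that the following holds for large $n$. Let $b\ge0$ and $y\in[n^\kappa,n^{1-\kappa}]$ be integers with $b+y\le n/2$. Then at least $y/\log^2n$ primes divide some integer in $(n-b-y,\,n-b]$ and divide no integer in $(b,\,\min(b+yn^\eta,n/2)]$.*

### 2.1 Representations of symmetric functions

We identify $v:\{0,\dots,n\}\to\mathbb R$ with the symmetric function $z\mapsto v(|z|)$ on $\{0,1\}^n$, where $|z|$ is the Hamming weight. Its Fourier coefficient at $S$ is $\mathbf E_z[v(|z|)(-1)^{\sum_{i\in S}z_i}]$. By symmetrization, $v$ agrees with a polynomial of degree at most $j$ exactly when all its levels above $j$ vanish. Multiplying $v(x)$ by $(-1)^x$ exchanges levels $j$ and $n-j$.

**Definition 2.4.** *Let $\mathcal O(n,\tau)$ be the space of all $v:\{0,\dots,n\}\to\mathbb R$ such that $\sum_x\binom nxv(x)x^j=0$ for every integer $0\le j<\tau$.*

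**Lemma 2.5.** *The space $\mathcal O(n,\tau)$ consists of the functions whose levels below $\tau$ vanish. Every $v\in\mathcal O(n,\tau)$ has the following properties.*

1. *If $\phi$ is a polynomial of degree at most $s$, then $\phi v\in\mathcal O(n,\tau-s)$.*
2. *If $0\le b\le h\le n$, then the restriction of $T^bv$ to $\{0,\dots,n-h\}$ lies in $\mathcal O(n-h,\tau-h)$.*
3. *If $v\ne0$, then $v$ has more than $\tau$ nonzero entries.*

*Proof.* The definition says that $v$ is orthogonal to all symmetric functions of degree below $\tau$. This gives the first assertion, and part 1 is immediate. In part 2 we fix $b$ variables to $1$ and $h-b$ variables to $0$. A coefficient of the restriction at $S$ is a signed sum of original coefficients at sets of size at most $|S|+h$. If part 3 failed, a polynomial of degree below $\tau$ would vanish at all but exactly one point of the support, contradicting the definition. □

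## 3 Learning symmetric juntas

We use the algorithm of [MOS04], which rests on the following facts.

**Lemma 3.1** ([MOS04]). *Given uniform examples of a $k$-junta, each of the following can be done in time $\mathrm{poly}(2^k,n,\log(1/\delta))$ with failure probability $\delta$: computing a specified Fourier coefficient exactly, and learning the junta if it is linear.*

*Proof of Theorem 1.2.* Run the algorithm for linear functions. Accept its output if it has at most $k$ variables and agrees with $O(4^k\log(1/\delta))$ fresh examples. This test is sound because distinct $k$-juntas differ on at least a $4^{-k}$ fraction of the inputs.

Otherwise, compute all coefficients at sets of size at most $s$, each with failure probability $\delta/(n+1)^{s+1}$. By Theorem 1.1 we can choose $s=k^{0.2625+o(1)}$ so that every non-linear symmetric function on at most $k$ bits has a nonzero level in $[1,s]$. By symmetry, the union of the sets with nonzero coefficients is exactly the set of relevant variables. Another $O(2^k(k+\log(1/\delta)))$ examples reveal the truth table. Rescaling $\delta$ by a constant completes the proof. □

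## 4 Fourier spectrum of symmetric Boolean functions

Fix an admissible $\theta$. It suffices to treat $0<\epsilon<\min(\theta,1-\theta)/2$. Throughout, $k$ is large and
$$t=\lceil k^{\theta/2+\epsilon}\rceil,\qquad Q=2^{\sqrt{\log k}},\qquad K=(\log k)^{\sqrt{\log k}}.$$
Thus $Q\le K=k^{o(1)}$, and $Q$ exceeds every fixed power of $\log k$. We shall deduce Theorem 1.1 from a statement about integer-valued functions.

**Theorem 4.1.** *If $v\in\mathcal O(k,t)$ is integer-valued and bounded by $2^{Q^2}$, then $(-1)^xv(x)$ agrees with a polynomial of degree less than $t$.*

### 4.1 Separating sets by polynomials

Multiplication by low-degree polynomials makes rank almost additive over well separated sets.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $V\subseteq\mathbb Z^X$ be a set of vectors bounded by $H\ge\max(2,|X|)$. Let $\xi$ map $X$ into an interval of length $1$, and let $Y_1,\dots,Y_r\subseteq X$ have images at pairwise distance at least $\gamma\in(0,1]$. If $V$ has rank $m_i$ on $Y_i$, then*
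$$\operatorname{rank}\{\xi^ju:\ u\in V,\ 0\le j\le C_0\gamma^{-1}\log H\}\ \ge\ 0.9\sum_i m_i .$$

*Proof.* By Jackson's theorem, the function $\frac15+\frac35\max(0,1-\operatorname{dist}(\cdot,\xi(Y_i))/\gamma)$ is within $1/5$, on the interval, of a polynomial of degree $O(1/\gamma)$. Compose this polynomial with $p\mapsto\Pr[\mathrm{Bin}(N,p)>N/2]$, where $N=O(\log H)$. By Hoeffding's inequality we obtain $\phi_i$, of degree $O(\gamma^{-1}\log H)$, such that $\phi_i\circ\xi$ is within $H^{-21}$ of $1$ on $Y_i$ and of $0$ on the other sets.

For each $i$, choose $m_i$ vectors of $V$ and $m_i$ points of $Y_i$ that give a nonsingular matrix. Let $D$ be the block diagonal matrix with these blocks, and let $M=\sum m_i\le H$ be its order. Then $|\det D|\ge1$ and $\|D\|\le H^2$.

Multiply the vectors chosen for $Y_i$ by $\phi_i\circ\xi$ and evaluate them at all chosen points. The resulting matrix $D'$ satisfies $\|D'-D\|\le H^{-19}$. If $D'$ has corank $c$, then $c$ singular values of $D$ are at most $H^{-19}$. Hence $1\le H^{2(M-c)-19c}$, and so $c\le M/10$. □

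### 4.2 Proof of Theorem 1.1

From now on we put $h=\lfloor t/10\rfloor$ and $n=k-5h$. The *depth* of an integer $x$ is $d(x)=\min(x,n-x)$. Let $\eta$ be given by Lemma 2.3 for $\kappa=\min(\theta,1-\theta)/4$.

**Definition 4.3.** *Let $A$ be a constant, put $\lambda=k^{\theta/2}K^A$, and let $X=\{x:0\le d(x)<\rho\}$ for some $\rho\le\infty$. An $A$-family on $X$ consists of $m\ge1$ integer vectors in $\mathcal O(n,t/2-\lambda)$ whose restrictions to $X$*

- *are linearly independent and bounded by $2^\lambda$, and*
- *have joint support $E$ of size at most $Q^Am$.*

*Its width is $\max d(E)-\min d(E)$. It has a gap of length $y$, for an integer $y$, if $\max d(E)+y<\rho$. It is complete if $\rho=\infty$.*

No size bound is required outside $X$. Note that $\lambda=o(t)$. We say that a family is *derived* from another if its vectors vanish at every point of $\{0,\dots,n\}$ where all vectors of the other family vanish.

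The proof uses four lemmas. In them, $A'$ denotes a constant depending only on $A$.

**Lemma 4.4** (Starting). *If Theorem 4.1 fails for $k$, then, for an absolute constant $A$, there is an $A$-family with a gap of length $y\in[k^{\theta+\epsilon/3},k^{\theta+\epsilon}]$ and width at most $Q^Ay$.*

**Lemma 4.5** (Opening a gap). *Let $y\ge1$ be an integer. From a complete $A$-family one can derive an $A'$-family with a gap of length $y$ and width at most $Q^{A'}y$.*

**Lemma 4.6** (Narrowing). *From an $A$-family with a gap of length $y\ge1$ and width at most $Q^Ay$, one can derive an $A'$-family with a gap of length $y$ and width at most $y/Q$.*

**Lemma 4.7** (Cutting). *Consider an $A$-family with a gap of length $y\in[Qt/10,\,n^{1-\kappa}]$ and width at most $y/Q$. Suppose that either*

1. *$y\ge k^{\theta+\epsilon/3}$, or*
2. *its vectors vanish at all depths greater than $\max d(E)+yn^\eta$.*

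*Then replacing all entries outside $E$ by zero gives a complete $A$-family.*

We first deduce the two theorems.

*Proof of Theorem 4.1.* Suppose that the theorem fails. Lemmas 4.4 and 4.6, followed by case 1 of Lemma 4.7, give a complete family of width at most $k^{\theta+\epsilon}$.

Given a complete family of width at most $D\le k^{\theta+\epsilon}$, put $y=\lceil Q\max(Dn^{-\eta},t/10)\rceil$ and apply Lemmas 4.5 and 4.6. The resulting vectors are still supported in the original range of depths, whose length is at most $D\le yn^\eta$. So case 2 of Lemma 4.7 applies. It gives a complete family of width at most $\max(Dn^{-\eta},t/10)+1$.

After $O(1/\eta)$ rounds the width is at most $t/10+1$, and the parameter $A$ is still a constant. Any member of this family is a nonzero vector in $\mathcal O(n,t/4)$ with at most $2(t/10+2)<t/4$ nonzero entries. This contradicts Lemma 2.5. □

*Proof of Theorem 1.1.* Write $f(z)=F(|z|)$. Suppose that fewer than $Q$ of the levels $1,\dots,t-1$ are nonzero, and let $J$ consist of these levels together with $0$. The adjacency operator of the cube,
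$$(\mathcal AF)(x)=xF(x-1)+(k-x)F(x+1),$$
multiplies level $j$ by $k-2j$. Therefore
$$v=\prod_{j\in J}\big(\mathcal A-(k-2j)\big)F$$
lies in $\mathcal O(k,t)$. It is integer-valued and bounded by $(2k)^{Q+1}\le2^{Q^2}$. By Theorem 4.1, all nonzero levels of $v$ exceed $k-t$.

Hence every nonzero level of $F$ is below $t$ or above $k-t$. That is, $F(x)=P_1(x)+(-1)^xP_2(x)$ with $\deg P_1,\deg P_2<t$. On the even points, $F$ is thus a polynomial of degree below $t$ that takes one value at least $k/4>t$ times, so it is constant there. The same holds on the odd points, and so $f$ is linear. □

We now prove Lemmas 4.5–4.7. Lemma 4.4 is proved in Section 5.

*Proof of Lemma 4.5.* Cut the nonnegative integers into consecutive intervals of length $y$, and colour these cyclically with $M=\lceil2Q^A\rceil$ colours. Some colour contains the depths of at most $m/2$ points of $E$. Let $X_1$ be the set of points whose depth has this colour. Its intervals divide the remaining depths into segments of length at most $My$. Let $X_2,X_3,\dots$ be the corresponding sets of points, in order of increasing depth.

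Apply Lemma 2.2 to the lattice generated by the family, with $H=2^\lambda$. We have $m_1\le m/2$. Indices that are not good contribute at most $m/8$ to $\sum m_i$, and so do indices with $m_i<|E\cap X_i|/(8Q^A)$. Hence some good $i\ge2$ has $m_i\ge\max(1,|E\cap X_i|/(8Q^A))$.

Lift the short vectors of $\mathcal L_i$ to vectors of $\mathcal L$ that vanish on $X_1,\dots,X_{i-1}$. Let $[b,b+y)$ be the interval of the chosen colour that follows the $i$-th segment. The lifted vectors form the required family, with $\rho=b+y$. □

*Proof of Lemma 4.6.* We keep $X$ fixed and modify the family step by step, writing $m$, $E$ and $\lambda$ for the current values. Let $m_0$ be the initial value of $m$.

Suppose that the width exceeds $y/Q$. Let $Y_1$ and $Y_2$ be the points of $E$ whose depths lie in the first and last thirds of $[\min d(E),\max d(E)]$. The quadratic $x(n-x)$ is an increasing function of the depth, and it maps the middle third of this interval onto exactly a third of the image. After rescaling, it can therefore serve as $\xi$ in Lemma 4.2, on the set $E$ and with $\gamma=1/3$. There are two cases.

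*Growing.* Suppose that the family has rank at least $2m/3$ on both $Y_1$ and $Y_2$. Multiply its vectors by $(x(n-x))^j$ for $0\le j\le3C_0\lambda$. By Lemma 4.2, at least $1.2m$ of the products are independent on $X$, and we keep these. By Lemma 2.5, the conditions on size and on vanishing levels hold with $\lambda\log^2k$ in place of $\lambda$.

*Shrinking.* Otherwise, part 2 of Lemma 2.2 gives at least $m/6$ integer combinations that are independent on $X$ and all vanish on the same set $Y_i$. We keep these and replace $\lambda$ by $33\lambda$. The new width is at most $2/3$ of the old one.

Neither step enlarges $E$. The number $S$ of shrinking steps is therefore $O((A+1)\log Q)$. We always have $m\le|E|\le Q^Am_0$, so the number $G$ of growing steps satisfies $1.2^G\le6^SQ^A$. Thus the process stops after $O((A+1)\sqrt{\log k})$ steps.

In total, $\lambda$ has grown by a factor of at most $K^{O(A+1)}$, and $m$ has fallen by a factor of at most $Q^{O(A+1)}$. So the final vectors form an $A'$-family. □

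*Proof of Lemma 4.7.* Put $b_0=\min d(E)$ and $b=1+\max d(E)$. Let $u$ belong to the family, so that $u$ vanishes at depths in $[b,b+y)$. If $b+y>n/2$, then $u$ already vanishes outside $E$. Assume therefore that $b+y\le n/2$.

Fix $0\le j<t/2-\lambda$, and let $\Pi=\prod_{l=b_0}^{b-1}(n-l)$. We must show that
$$N=\Pi\binom nb^{-1}\sum_{x\in E}\binom nxu(x)x^j$$
is zero. For $b_0\le i<b$ we have
$$\Pi\binom nb^{-1}\binom ni=\prod_{l=b_0}^{i-1}(n-l)\prod_{l=i}^{b-1}(l+1).$$
So $N$ is an integer, and
$$|N|\le(n+1)\,2^{t}\,n^{t}\,n^{y/Q+1}=2^{O(y\log k/Q)}.\tag{1}$$
On the other hand, since $u\in\mathcal O(n,t/2-\lambda)$,
$$N=-\Pi\sum_{d(x)\ge b+y}u(x)x^j\prod_{l=b}^{d(x)-1}\frac{n-l}{l+1}.\tag{2}$$
Every numerator in (2) contains all integers of $(n-b-y,n-b]$ as factors. Thus $N$ is divisible by each prime that divides one of these integers and divides no denominator of a nonzero term.

In case 1, use the primes lying in $(n-b-y,n-b]$. They exceed $n/2$, and by admissibility there are at least $y/\log^4k$ of them. In case 2, Lemma 2.3 supplies at least as many primes. In both cases their product is at least $2^{y/\log^4k}$, which exceeds the bound (1). Hence $N=0$. □

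## 5 On rank and linear recurrences

It remains to prove Lemma 4.4. The sequences $x^jT^bu$ may have rank far smaller than the size of their support, for instance when $u$ is periodic. We show that when this happens, a single short recurrence holds on most of the support. We can then cancel that part of $u$.

For a polynomial $g$ with $g(0)\ne0$, let $\ker g$ be the space of sequences $z:\mathbb Z\to\mathbb C$ with $g(T)z=0$. It has the basis $\zeta^xx^i$, where $\zeta$ is a root of $g$ and $i$ is less than its multiplicity. Any $\deg g$ consecutive values determine a unique member. We need a standard fact about Casorati determinants.

**Claim 5.1.** *Let $z_i(x)=\zeta_i^x\phi_i(x)$, for $1\le i\le r$, be linearly independent sequences, where $\zeta_i\ne0$ and the $\phi_i$ are polynomials. Then they are independent on some $r$ consecutive integers.*

*Proof.* Consider the vectors $w_b(X)=(\zeta_i^b\phi_i(X+b))_i\in\mathbb C(X)^r$. If $w_0,\dots,w_{r-1}$ are independent, their determinant is nonzero at some integer, and we are done.

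Otherwise some $w_j$ with $j<r$ lies in the span $U$ of its predecessors. The map $w(X)\mapsto w(X+1)\operatorname{diag}(\zeta_i)$ sends $w_b$ to $w_{b+1}$, so it preserves $U$. Thus all $w_b$ with $b\ge0$ lie in the proper subspace $U$. Choose a nonzero polynomial vector annihilating $U$, and evaluate it at an integer where it is nonzero. This gives a nontrivial combination of the $z_i$ that vanishes on a half-line, and hence everywhere, a contradiction. □

Let $C_1=12C_0+3$. In the next proposition, an interval $W$ of integers is divided into *blocks* of length $\ell$, and the number of blocks is a power of two. For an interval $I$, let $I^+$ be $I$ extended by $\ell$ points on each side. For a block $\beta$, let $\beta^*=\beta\cup(\beta+\ell)$.

**Proposition 5.2.** *Let $u:\mathbb Z\to\mathbb Z$ be bounded by $H\ge3|W|$. Let $B\ge1$ be an integer, put $\omega=\lceil C_1B\log H\rceil$, and assume that $\ell\ge4\omega$. Let $m$ be the rank on $W^+$ of*
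$$\{x^jT^bu:\ 0\le j\le C_1(|W|/B)\log H,\ \ 0\le b<B\}.$$
*Then there is a polynomial $g$ with $g(0)\ne0$ and $\deg g\le\omega$ such that, for all but at most $5(m/B)\log H$ blocks $\beta$, the sequence $u$ agrees on $\beta^*$ with some $u_\beta\in\ker g$.*

*Proof.* By translating, assume that $W$ starts at $0$. Call an interval *dyadic* if it is a union of blocks obtained from $W$ by repeated halving. For dyadic $I$, let $\sigma(I)$ be the least $\sigma\ge0$ such that the sequences $x^jT^bu$, with $j\le\sigma$ and $b<B$, are dependent on $I^+$. Those with $j<\sigma(I)$ are independent there, so $\sigma(I)\le3|I|/B$. By minimality there is an operator
$$L_I=\sum_{j=0}^{\sigma(I)}x^jc_j(T),\qquad \deg c_j<B,\quad c_{\sigma(I)}\ne0,$$
such that $L_Iu=0$ on $I^+$.

*Step 1: bounding $\sum_I\sigma(I)$.* Fix a length $|I|$, and take every fourth dyadic interval of this length. Their extensions $I^+$ are at pairwise distance at least $|I|$. The sequences $x^jT^bu$ with $j<3|I|/B$ and $b<B$ are bounded by $H^{4|I|/B}$ on $W^+$, and they have rank at least $B\sigma(I)$ on each $I^+$.

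Apply Lemma 4.2 with $\xi=x/(3|W|)$ and $\gamma=|I|/(3|W|)$. It raises the degree in $x$ by at most $12C_0(|W|/B)\log H$. Hence $m\ge0.9B\sum\sigma(I)$, where the sum is over the chosen intervals. There are four choices for each length, and at most $\log H$ lengths. Therefore
$$\sum_{I\text{ dyadic}}\sigma(I)\le5(m/B)\log H.\tag{3}$$

We now construct, from the bottom up, a polynomial $g_I$ for each dyadic $I$, with $g_I(0)\ne0$ and $\deg g_I\le\omega$. At $I$ we discard at most $\sigma(I)$ further blocks. For each surviving block $\beta\subseteq I$, the sequence $u$ will agree on $\beta^*$ with some $u_\beta\in\ker g_I$. By (3), the polynomial $g_W$ then proves the proposition.

Suppose that $I$ is a single block $\beta$. If $\sigma(I)\ge1$, discard it and put $g_I=1$. Otherwise write $L_I=T^jg_I(T)$ with $g_I(0)\neq0$. Then $g_I(T)u=0$ on $\beta^++j\supseteq\beta^*$, which gives $u_\beta$.

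For larger $I$, let $g$ be the product of the polynomials of its two halves. Put $N=\deg g\le2\omega$, $Z=\ker g$, $L=L_I$ and $\sigma=\sigma(I)$.

*Step 2: all but at most $\sigma$ surviving blocks have $Lu_\beta=0$ identically.* We may assume that $LZ\ne0$. Since $Z$ is invariant under shifts, the rank of $LZ$ on $[x_0,x_0+N)$ equals the rank of the map
$$Z\to\mathbb C^N,\qquad z\mapsto\Big(\sum_{j\le\sigma}(x_0+i)^j\,(c_j(T)z)(i)\Big)_{0\le i<N}.$$
The entries of its matrix are polynomials in $x_0$ of degree at most $\sigma$. The space $LZ$ has a basis of the form treated in Claim 5.1, so some minor of order $\dim LZ$ is a nonzero polynomial. Its degree is at most $N\sigma$. Consequently there are at most $N\sigma$ integers $x_0$ for which a nonzero member of $LZ$ vanishes on $[x_0,x_0+N)$.

If $\beta$ survives and $x_0\in\beta$, then $Lu_\beta=Lu=0$ on $[x_0,x_0+N)$, because $N+B\le\ell$. Hence at most $N\sigma/\ell\le\sigma$ surviving blocks have $Lu_\beta\ne0$. Discard them.

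*Step 3: restoring the degree bound.* Let $g_I$ be the least common multiple of the minimal polynomials of the remaining $u_\beta$. It divides $g$. Write $N'=\deg g_I$, and assume that $N'>0$.

For a monic polynomial $\phi$, the sequence $L(\zeta^x\phi)$ is $\zeta^x$ times a polynomial in which $x^{\sigma+\deg\phi}$ has coefficient $c_\sigma(\zeta)$. Since $Lu_\beta=0$, every root of $g_I$ is a root of $c_\sigma$. So $g_I$ has fewer than $B$ distinct roots.

To control their multiplicities, consider $z=\sum_\beta\mu_\beta T^{\min\beta}u_\beta$. If $\zeta$ is a root of $g_I$ of multiplicity $e$, the coefficient of $\zeta^xx^{e-1}$ in $z$ is a nonzero linear form in $\mu$. There are fewer than $B$ such forms, so some choice of $\mu_\beta\in\{0,\dots,B\}$ makes all of them nonzero. Then $z$ has minimal polynomial $g_I$. On $[0,2\ell)$ its values are integers bounded by $H^2$.

The shifts $T^bz$ with $b<N'$ have rank $N'$ on each of $[0,N')$ and $[2N',3N')$. Since $4N'\le2\ell$, Lemma 4.2 applies to them on $[0,3N')$. It shows that their products with the $x^j$, for $j\le6C_0\log H$, have rank at least $1.8N'$. But multiplication by $x$ raises the multiplicity of each root by at most one, so this rank is at most $N'+6C_0B\log H$. Hence $N'\le8C_0B\log H\le\omega$. □

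*Proof of Lemma 4.4.* Let $v$ be a counterexample to Theorem 4.1. By Lemma 2.5, $v(x)=(-1)^xP(x)$ for a polynomial $P$ with $t\le\deg P\le k-t$.

*Step 1: zeros at both ends.* By Lemma 2.1, there is a nonzero integer polynomial $c$ of degree below $4h$ such that $u_0=c(T)v$ vanishes at the first $h$ and the last $h$ points of $\{0,\dots,k-4h\}$. The same lemma lets us take $u_0$ bounded by $2^{Q^3}$ on this set.

We claim that $u_0\neq0$. Otherwise the polynomial $c(-T)P$ has more than $k-t$ roots, and so is zero. But each factor $T-1$ of $c(-T)$ lowers the degree by exactly one, and the other linear factors preserve it. This would give $\deg P<4h<t$.

Extend $u_0$ by zero to $\mathbb Z$. Its support lies in $[h,n]$. By Lemma 2.5, for every polynomial $c'$ of degree at most $h$, the sequence $c'(T)u_0$ is supported in $[0,n]$ and belongs to $\mathcal O(n,t/2)$.

Let $x_-$ and $x_+$ be the extreme points of the support of $u_0$, and put $a=\min(x_--h,\,n-x_+)\ge0$. If $c'\ne0$, the extreme points of the support of $c'(T)u_0$ lie in $[x_--h,x_-]$ and $[x_+-h,x_+]$. Therefore
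$$c'(T)u_0\text{ vanishes at all depths below }a\text{, and is nonzero at some depth at most }a+h.\tag{4}$$

*Step 2: cancelling recurrences.* Put
$$B=\lceil k^{\theta/2+\epsilon/2}\rceil,\qquad H=2^{Q^6},\qquad\omega=\lceil C_1BQ^6\rceil,\qquad\ell=B\lceil Q^7\rceil .$$
Choose $R\in[k^{\theta+\epsilon/2},2k^{\theta+\epsilon/2})$ so that $R/\ell$ is a power of two. For $0\le i\le i^*=\lceil\sqrt{\log k}\rceil$, let $R_i=R/4^i$. All these numbers exceed $h$ and $4\ell$. The *$i$-th window* consists of the interval $[a,a+R_i)$ and its image under $x\mapsto n-x$, each divided into blocks of length $\ell$. The two intervals may overlap.

We define $u_1,\dots,u_{i^*}$ inductively, keeping $u_i$ bounded by $2^{4^iQ^3}\le H$. Let $e_i$ count the blocks of the $i$-th window on which $u_i$ is not identically zero. Let $m_i$ be the rank, on the points of depth below $a+R_i/2$, of
$$V_i=\{x^jT^bu_i:\ 0\le j\le k^{\theta/2}Q^7,\ \ 0\le b<B\}.$$

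Apply Proposition 5.2 to $u_i$ on each interval of the $(i+1)$-st window. In both applications the rank is at most $m_i$, so there are at most $10m_iQ^6/B$ exceptional blocks in all. As $x$ ranges over the other blocks, the vectors $(u_i(x+b))_{0\le b<4\omega}$ span a space of dimension at most $2\omega$. Lemma 2.1 therefore gives a nonzero integer polynomial $c$ of degree below $4\omega$ such that $u_{i+1}=c(T)u_i$ vanishes on all those blocks. It also gives $\max|u_{i+1}|\le(4\omega\max|u_i|)^2$, which preserves the size bound. We conclude that
$$e_{i+1}\le10m_iQ^6/B.\tag{5}$$

The total degree in $T$, including the shifts in $V_i$, is at most $4\omega i^*+B\le h$. So (4) applies, and $1\le e_i\le k=Q^{\sqrt{\log k}}$ for all $i$. Hence there is an $i<i^*$ with $e_{i+1}\ge e_i/Q$. Fix this $i$.

Let $E$ be the joint support of $V_i$ at depths below $a+R_i$. A block of the $i$-th window can meet $E$ only if $u_i$ is nonzero on it or on the next block, or if it is the last block of its interval. By (5),
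$$|E|\le(2e_i+2)\ell\le Q^{15}m_i,\qquad m_i\ge1 .$$

*Step 3: the gap.* Let $y=\lfloor R_i/Q^{16}\rfloor$, so that $k^{\theta+\epsilon/3}\le y\le k^{\theta+\epsilon}$. The range $[a+R_i/2,a+R_i)$ contains at least $2Q^{15}$ disjoint intervals of length $y$. One of them, say $[b,b+y)$, contains the depths of at most $m_i/2$ points of $E$.

Put $X=\{x:0\le d(x)<b+y\}$, and choose $m_i$ members of $V_i$ that are independent on $X$. They lie in $\mathcal O(n,t/2-k^{\theta/2}Q^7)$ and are bounded by $2^{k^{\theta/2}Q^8}$. Part 2 of Lemma 2.2 gives at least $m_i/6$ integer combinations that are independent on $X$, bounded there by $2^{33k^{\theta/2}Q^8}$, and zero at all depths in $[b,b+y)$. They form a $17$-family with a gap of length $y$ and width at most $R_i\le Q^{17}y$. □

## A Proof of Lemma 2.3

Write $e(x)=e^{2\pi ix}$. We use the following weak form of Jutila's estimate for exponential sums over primes.

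**Theorem A.1** ([Jut74]). *For every $c>0$ there is $\delta(c)>0$ such that, for all large $P$ and all $N$ with $P^{1+c}\le|N|\le P^{1/c}$,*
$$\Big|\sum_{P<p\le2P}e(N/p)\Big|\le P^{1-\delta(c)}.$$

*Proof of Lemma 2.3.* Put $\delta=\delta(\kappa/3)$, $\eta=\kappa\min(1,\delta)/6$ and $D=yn^\eta$. We distinguish two cases.

- (a) If $\min(b+D,\,n-2b)\le Dn^{2\eta}$, let $P=Dn^{2\eta}$.
- (b) Otherwise, let $P=Dn^\eta$.

In both cases $n^\kappa\le P\le n^{1-\kappa/2}$. All sums over $p$ below range over the primes in $(P,2P]$.

Let $\Delta=y/(2P)\ge n^{-3\eta}/2$. Let $\Psi$ be the $1$-periodic tent function of height $1$ that is positive exactly on $(0,\Delta)+\mathbb Z$. Its Fourier coefficients satisfy
$$|\hat\Psi(r)|\le\hat\Psi(0)=\Delta/2,\qquad\sum_r|\hat\Psi(r)|=1,\qquad\sum_{|r|>n}|\hat\Psi(r)|=O(1/(\Delta n)).$$
Put $w_p=\Psi((n-b)/p)$. If $w_p>0$, then $p$ divides an integer in $(n-b-y,n-b]$.

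For $n/2\le|N|\le2n^2$, Theorem A.1 gives $|\sum_pe(N/p)|\le Pn^{-4\eta}$. Expanding $\Psi$ and using the prime number theorem, we obtain
$$\sum_pw_p=(1+o(1))\mu,\qquad\text{where }\ \mu=\frac{y}{4\ln P}\ge\frac{Pn^{-3\eta}}{4\ln n}.$$

Call a prime with $w_p>0$ *bad* if it also divides an integer in $(b,\min(b+D,n/2)]$. A bad prime is at most $b+D$. It is also at most $n-2b$, since it divides the positive difference of the two integers. So in case (a) there are no bad primes, and we are done because $w_p\le1$.

In case (b), consider
$$\sum_pw_p\,e(b/p)=\sum_r\hat\Psi(r)\sum_pe\big((r(n-b)+b)/p\big).$$
For $r\notin\{0,-1\}$ we have $|r(n-b)+b|\ge n/2$, so these terms contribute $o(\mu)$, as before. The two remaining frequencies have absolute values $b$ and $n-2b$, and both lie in $[Pn^\eta/2,\,n]$. By Theorem A.1 with $c=\eta/2$, their sums are $o(P/\ln P)$. Their coefficients are at most $\Delta/2$ in absolute value, so they also contribute $o(\mu)$. Therefore
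$$\sum_pw_p\big(1-\cos(2\pi b/p)\big)=(1+o(1))\mu .$$

For a bad prime, $b/p$ is within $D/P=n^{-\eta}$ of an integer, so the bad primes contribute $o(\mu)$ to this sum. Every term is at most $2$. Hence at least $(1/2-o(1))\mu\ge y/\log^2n$ primes have $w_p>0$ and are not bad. □
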